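# Counting Matrices with Specified Margins and Structural Zeros Takes $n^{\Theta(n)}$ Time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact counting of $n\times n$ matrices with specified row and column sums when some cells are required to be zero. Assuming the Exponential Time Hypothesis, every deterministic algorithm needs $n^{\Omega(n)}$ time, for binary and for non-negative integer matrices, even with margins at most $n$. If the margins are at most a large constant $b$, it needs $b^{\Omega(n)}$ time. Plain dynamic programming attains both bounds, up to the constant in the exponent. By contrast, the recursion of Miller and Harrison counts binary matrices without structural zeros in $2^{O(n)}$ time. Under the same hypothesis, counting the regular factors or the Eulerian orientations of a simple $n$-vertex graph takes $n^{\Theta(n)}$ time.

*Keywords: structural zeros, exact counting, integer flows, Eulerian orientations, Exponential Time Hypothesis*

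## 1 Introduction

Let $G\subseteq[n]\times[n]$ be a set of allowed cells, called a *pattern*, and let $\mathbf p,\mathbf q\in\mathbb N^n$, where $\mathbb N=\{0,1,2,\dots\}$. Write $N_G(\mathbf p,\mathbf q)$ for the number of binary matrices that have row sums $\mathbf p$ and column sums $\mathbf q$ and vanish outside $G$. Write $M_G(\mathbf p,\mathbf q)$ for the number of such $\mathbb N$-valued matrices. The cells outside $G$ are *structural zeros*. They arise in statistics whenever some pairings of a row with a column are impossible.

If $G$ is regarded as a bipartite graph, then $N_G$ counts its subgraphs with given degrees, and $M_G$ counts its integer flows with given supplies and demands. When all margins are $1$, both equal a permanent. For a small example, take $\mathbf p=\mathbf q=(2,2,2)$. There are $6$ binary and $21$ $\mathbb N$-valued matrices. Forbidding the diagonal leaves $N_G=1$ and $M_G=3$:

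$$
\begin{matrix}0&1&1\\1&0&1\\1&1&0\end{matrix}\qquad\qquad
\begin{matrix}0&2&0\\0&0&2\\2&0&0\end{matrix}\qquad\qquad
\begin{matrix}0&0&2\\2&0&0\\0&2&0\end{matrix}
$$

The obvious dynamic program fills in the rows while remembering the remaining column sums. For binary matrices it has up to $(n+1)^n$ states. Miller and Harrison [19] observed that, without structural zeros, only the multiset of remaining column sums matters. This leaves at most $4^n$ states. Structural zeros destroy that symmetry, but one might hope for a substitute, since the permanent of an arbitrary pattern can still be computed in $2^{O(n)}$ time.

We prove that, under the Exponential Time Hypothesis (ETH), there is no substitute. The difficulty is that each line (row or column) of the matrix must do the work of about $\log n$ Boolean variables, although a line sees only the sum of its entries and two lines share at most one cell.

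The remaining sections are:

- §2 Main results
- §3 Brief review
- §4 Applications
- §5 Proof of the reduction
- §6 Computation time.

## 2 Main results: Bounds and Reduction

Call an instance $(G,\mathbf p,\mathbf q)$ *$b$-bounded* if every margin is at most $b$ and every line has at most $b$ allowed cells. All algorithms are deterministic, and $\log$ is to base $2$. We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [12].

**ETH.** There is $\eta>0$ such that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in $O(2^{\eta s})$ time.

**Theorem 2.1 (Lower bounds).** *Assume ETH. There are constants $c>0$ and $b_0$ such that the following hold for each of the functions $N_G$ and $M_G$ on $n\times n$ instances.*

1. *The function cannot be computed in $O(n^{cn})$ time, even on $n^{9/10}$-bounded instances.*
2. *For every fixed $b\ge b_0$, it cannot be computed in $O(b^{cn})$ time on $b$-bounded instances.*

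We have not tried to optimize $c$, and the value given by the proof is very small. The following upper bounds, which use known methods, show that both exponents have the right order.

**Proposition 2.2 (Upper bounds).** *Let $b\ge1$.*

1. *If all margins are at most $b$, then $N_G$ and $M_G$ can be computed in $(b+1)^n(n+b)^{O(1)}$ time.*
2. *If every line has at most $b$ allowed cells, then $M_G$ can be computed for arbitrary binary-encoded margins in time $(b+1)^{O(n)}$ times a polynomial in the input length.*
3. *If $G=[n]\times[n]$, then $N_G$ can be computed in $2^{O(n)}$ time.*

For binary matrices we always assume that the margins are at most $n$. Theorem 2.1 follows from an unconditional statement.

**Theorem 2.3 (Reduction).** *There are constants $C$ and $\ell_0$ with the following property. Given a prime $\ell\ge\ell_0$ and a 3-CNF formula with $s\ge\ell^{430}$ clauses, satisfiability can be decided in $2^{Cs/\log\ell}$ time with an oracle for $N_G$. Every query is $\ell^{430}$-bounded and has $n=\lfloor Cs/\log\ell\rfloor$. The same holds with an oracle for $M_G$.*

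In outline, interpolation lets us treat each row as a variable taking one of about $\ell^2$ values. Each column becomes a linear combination of elementary or complete symmetric functions of the rows it meets. Such a column can test exactly how many of these rows have one given value. We use these tests to pack many parts of the formula into the same rows, with one value for each part.

The parts must also agree with each other, which requires comparing different values. We enforce agreement only approximately, using columns arranged as the hyperplanes of a finite affine space. Together these columns impose a large quadratic penalty on disagreement. An error-correcting code ensures that an unsatisfiable formula pays the penalty many times.

## 3 Brief review

Counting with structural zeros is #P-hard because it includes the permanent [24]. Liu and Meng [16] recently proved #P-completeness without structural zeros and with unary margins, and they report an independent proof by Panova. In terms of $n$, the strongest earlier lower bound that we know of is $2^{\Omega(n)}$ under the counting version of ETH, which already holds for the permanent [6, 8]. Marx, Sankar and Schepper [17] proved tight bounds for counting degree-constrained subgraphs in terms of treewidth. Their graphs have many more vertices than their treewidth, so those bounds do not give Theorem 2.1.

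On the algorithmic side, Baldoni-Silva, De Loera and Vergne [1] count flows in any network by a sum of iterated residues indexed by permutations. DeSalvo [9] counts tables by a recursion on binary digits with $n^{O(n)}$ states per digit, and Proposition 2.2(2) is that recursion restricted to a pattern. Proposition 2.2(3) follows from [19]. Approximate counting is much easier: $N_G$ and $M_G$ both have fully polynomial randomized approximation schemes [13, 20]. For importance sampling with structural zeros, see [10].

Lower bounds in which the base of the exponential grows are known for several NP-hard decision problems. They include constraint satisfaction [23], graph homomorphism [7], multicoloring [3], and integer programming with few constraints [14]. The last of these, by Knop, Pilipczuk and Wrochna, is the closest to our result. It concerns arbitrary binary constraint matrices. Our constraint matrices are totally unimodular, so feasibility is decidable in polynomial time and the hardness must come from counting.

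Several ingredients of the proof are borrowed. Packing variables into words appears in [7, 23]. Compressing equations with Lindström's detecting sets [15] is the method of [3, 14]. Interpolating in blocks is due to Curticapean [6]. Producing a quadratic form from a Gaussian average is the Hubbard–Stratonovich device of statistical physics. To our knowledge, the use of hyperplane columns to couple rows, and its combination with exact tests and codes, is new.

## 4 Applications

**Corollary 4.1.** *For simple graphs with $n$ vertices, each of the following numbers can be computed in $n^{O(n)}$ time. Under ETH, none can be computed in $n^{o(n)}$ time.*

1. *The number of $\mathbb N$-valued flows in an acyclic digraph without capacities, with specified net outflows of absolute value at most $n$.*
2. *The number of $k$-regular spanning subgraphs of a bipartite graph, where $k$ is part of the input.*
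3. *The number of Eulerian orientations.*

Part (3) strengthens, in terms of running time, the #P-hardness theorem of Mihail and Winkler [18]. In contrast, the Tutte polynomial can be computed in $2^{O(n)}$ time [2]. Hence so can the numbers of acyclic and of strongly connected orientations.

For the upper bounds, process the edges one at a time and remember the partial degree or net outflow of every vertex. For the lower bounds, start from a $b$-bounded instance with $b=\lfloor n^{9/10}\rfloor$ and $\sum p_i=\sum q_j$. It suffices to reduce this instance, in $2^{O(n)}$ time, to graphs with $O(n)$ vertices.

### 4.1 Flows and regular factors

For (1), direct every allowed cell from its row to its column.

For (2), first make $\sum p_i$ divisible by $b$. To do so, add fewer than $b$ isolated row–column pairs, each with one allowed cell and margins $1$. Then add $b$ empty rows and $b$ empty columns with margin $0$. The deficits $b-p_i$ now sum to $bn'$ for an integer $n'$ with $b\le n'\le n+2b$.

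List row $i$ consecutively $b-p_i$ times, and deal the list cyclically to $n'$ new columns. Each new column receives $b$ distinct rows, which are its allowed cells. Treat the column deficits in the same way. In a $b$-regular spanning subgraph, all allowed cells of these new lines must be used. The number of such subgraphs is therefore $N_G(\mathbf p,\mathbf q)$.

### 4.2 Eulerian orientations

Take variables $y_1,\dots,y_h$. For $S\subseteq[h]$ of even size, let $E_S=\sum y^{\mathbf v}$, summed over the vectors $\mathbf v$ with sum zero that are $\pm1$ on $S$ and $0$ elsewhere. Let $V_j$ be the rational span of the products of at most $j$ of the $E_S$.

**Lemma 4.2.** *If $\mathbf m\in\mathbb Z^h$ has sum zero and $\rho=\max m_i-\min m_i$, then $y^{\mathbf m}+y^{-\mathbf m}\in V_{\rho+h}$.*

**Proof.** Write $[\mathbf m]=y^{\mathbf m}+y^{-\mathbf m}$. If $\rho\le2$, then $\mathbf m\in\{-1,0,1\}^h$. With $y_u=e^{\mathrm i\theta_u}$, we have $[\mathbf m]=2\cos(\phi_1+\dots+\phi_k)$, where the $\phi_i$ are differences $\theta_u-\theta_v$ over disjoint pairs. Expand the cosine. Each term has an even number of sines, and these can be removed in pairs by the identity

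$$\sin(\theta_1-\theta_2)\sin(\theta_3-\theta_4)=\cos(\theta_1-\theta_3)\cos(\theta_2-\theta_4)-\cos(\theta_1-\theta_4)\cos(\theta_2-\theta_3).$$

Since $E_{\{u,v\}}=2\cos(\theta_u-\theta_v)$, we get $[\mathbf m]\in V_h$.

For $\rho\ge3$, use induction on $\sum m_i^2$. Choose a set $S^+$ of maximal coordinates and a set $S^-$ of minimal coordinates, with $|S^+|=|S^-|$ as large as possible. The vector $\mathbf m'=\mathbf m-\mathbf 1_{S^+}+\mathbf 1_{S^-}$ has smaller norm and range at most $\rho-1$. Hence

$$\sum_{\mathbf v}[\mathbf m'+\mathbf v]=[\mathbf m']\,E_{S^+\cup S^-}\in V_{\rho+h}.$$

One term on the left is $[\mathbf m]$. Every other vector $\mathbf m'+\mathbf v$ comes from $\mathbf m$ by lowering $j\ge1$ maximal entries by $2$ and raising $j$ minimal entries by $2$. Its range is at most $\rho$, and its squared norm is smaller by $4j(\rho-2)$. These terms lie in $V_{\rho+h}$ by induction. ∎

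To prove (3), orient an allowed cell from row to column if its entry is $1$, and the other way if it is $0$. The margins then prescribe a net outflow $o_v$ at each vertex. Unless the count is trivially zero, $|o_v|\le b$.

Add $b$ source hubs and $b$ sink hubs, so that $h=2b$. Join $v$ to $o_v$ source hubs if $o_v>0$, and to $-o_v$ sink hubs if $o_v<0$. Let $F(y)$ enumerate the orientations that are balanced at every original vertex, according to the net outflows at the hubs.

Let $\mathbf m$ be the vector of net outflows at the hubs when all their edges leave the source hubs and enter the sink hubs. It has sum zero and range at most $4n$. By reversal of orientations, the constant term of $F\cdot[\mathbf m]$ is $2N_G(\mathbf p,\mathbf q)$.

The constant term of $F\,E_{S_1}\cdots E_{S_j}$ counts the Eulerian orientations of the simple graph obtained by adding $j$ vertices with neighborhoods $S_1,\dots,S_j$. By Lemma 4.2, $2N_G$ is a linear combination of such counts with $j\le4n+2b$. For these $j$ we have $\dim V_j\le(2j+1)^{2b}=2^{o(n)}$, and there are only $2^{o(n)}$ sets $S$. Gaussian elimination therefore finds successive bases of $V_0,V_1,\dots$ consisting of products, and then the required combination, in $2^{o(n)}$ time. This proves Corollary 4.1. ∎

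## 5 Proof of the reduction

Fix a sufficiently large prime $\ell$ and a formula $\varphi$ with $s\ge\ell^{430}$ clauses. Implied constants are independent of $\ell$ and $s$. Put

$$r=\lfloor\log\ell\rfloor,\qquad \Gamma=\ell(\ell-1)/2,\qquad X=2\ell^2,\qquad D=\ell^{52}.$$

We treat both kinds of matrices together. In the binary case, let $\epsilon=1$ and let $g_k$ be the elementary symmetric function $e_k$. In the $\mathbb N$-valued case, let $\epsilon=-1$ and let $g_k$ be the complete symmetric function $h_k$. A column whose allowed cells lie in a set $S$ of rows has generating function

$$P_S(z)=\prod_{u\in S}(1+\epsilon zx_u)^{\epsilon}=\sum_{k\ge0}g_k(x_u:u\in S)\,z^k. \tag{1}$$

### 5.1 Preliminary observations

We use the expander codes of Sipser and Spielman [22] in the following form. Given $L$, one can construct in polynomial time a binary linear code of length $O(L)$, dimension at least $L$, and minimum distance $\Omega(L)$. The code is defined by parity checks on $O(1)$ bits each, and each bit is in $O(1)$ checks.

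The next lemma is a version of Lindström's theorem [15]; see also [4, 5].

**Lemma 5.1 (Detecting sets).** *For some $k_r$ with $r2^r/4\le k_r\le r2^r$, one can construct $2^r$ subsets of $[k_r]$ in $2^{O(r)}$ time with the following property. If $\mathbf d\in\{-2,\dots,2\}^{k_r}$ has sum zero on each subset, then $\mathbf d=\mathbf 0$.*

**Proof.** Index the coordinates by pairs $(A,j)$ with $A\subseteq[r]$ and $0\le j<|A|/2$. For each pair, choose a family $\mathcal F_{A,j}$ of $4^j$ subsets of $A$ of even size. For $Y\subseteq[r]$, take the subset $\{(A,j):Y\cap A\in\mathcal F_{A,j}\}$.

Suppose that $\mathbf d\ne\mathbf 0$, and let $A$ be maximal such that some $d_{A,j}\ne0$. Add up the subset sums over $Y\subseteq A$, with signs $(-1)^{|Y|}$. A coordinate $(A',j)$ with $A'\not\supseteq A$ cancels, by toggling an element of $A\setminus A'$. What remains is $\sum_j4^jd_{A,j}$, which is nonzero. ∎

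**Lemma 5.2 (Hyperplanes).** *The space $\mathbb F_\ell^{52}$ has at most $2D$ affine hyperplanes. Let $f$ be a real function on it with sum zero, and put $f(H)=\sum_{\sigma\in H}f(\sigma)$. Then*

$$\sum_Hf(H)^2=\ell^{51}\sum_\sigma f(\sigma)^2.$$

**Proof.** Each point lies on $a_1=(\ell^{52}-1)/(\ell-1)$ hyperplanes, so there are $\ell a_1\le2D$ in all. Two distinct points lie on $a_2=(\ell^{51}-1)/(\ell-1)$ hyperplanes. The left side is therefore $(a_1-a_2)\sum f^2+a_2(\sum f)^2$. ∎

Suppose that the lines of a rectangular pattern are partitioned into *types*, each consisting only of rows or only of columns. The *profile* of a matrix records, for each type and each $k$, how many lines of that type have sum $k$.

**Lemma 5.3 (Profiles).** *Let $d$ be sufficiently large. Suppose that a pattern has $\mu\ge d^4$ lines, at most $d$ types, and at most $d$ allowed cells per line. Consider the matrices on this pattern whose line sums are all at most $d$. The number of them with each profile can be computed in $2^{O(\mu)}$ time, using $d^4$-bounded oracle queries with at most $2\mu$ lines.*

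**Proof.** Split the types into $J\le\mu/d^3+d\le2\mu/d^3$ classes of at most $d^3$ lines. For each class, add $d$ helper lines of the opposite kind, whose allowed cells are exactly their intersections with the lines of that class. Give every original line the margin $d$.

Mark the sum of each helper by its own variable, and let $\mathbf y^{(v)}$ denote the $d$ variables of the class of line $v$. The generating function of the enlarged matrices is

$$\sum_A\ \prod_v g_{d-\operatorname{sum}_v(A)}(\mathbf y^{(v)}), \tag{2}$$

where $A$ ranges over the matrices in the statement. Every helper has sum at most $d^4$. So the oracle supplies all coefficients of (2) in at most $(d^4+1)^{Jd}\le2^\mu$ queries of the stated kind.

The polynomials $g_1,\dots,g_d$ in $d$ variables are algebraically independent, and $g_0=1$. Since the class sizes are known, different profiles with respect to the classes contribute linearly independent products to (2). There are at most $(d^3+1)^{Jd}\le2^\mu$ such profiles. Expand these products and solve the resulting linear system, whose entries have polynomial bit length. Finally, merge the classes of each type. ∎

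### 5.2 Splitting the formula

An *equation* will mean a condition $l_1+l_2+l_3=1$, where the $l_i$ are literals of three distinct bits. The bits will be partitioned into *packets* indexed by $(\alpha,\beta)\in[\Gamma]^2$. Each equation will belong either to a *left group* $\alpha$, and use only packets $(\alpha,\cdot)$, or to a *right group* $\beta$, and use only packets $(\cdot,\beta)$.

**Lemma 5.4 (Packets).** *In polynomial time one can construct such a system, with $O(s/\Gamma^2)$ bits per packet and each bit in $O(1)$ equations, so that the following hold.*

1. *If $\varphi$ is satisfiable, some assignment satisfies all equations.*
2. *Otherwise, any assignment satisfying the left equations differs in $\Omega(s/\Gamma^2)$ bits from any assignment satisfying the right equations.*

**Proof.** Replace each variable by copies linked in a cycle of implications. The formula then has size $O(s)$, and each variable occurs at most three times.

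Divide the variables evenly among the left groups. Sort the clauses by the list of left groups of their literals. There are at most $(\Gamma+1)^3$ lists. Divide the clauses with each list evenly among the right groups. The number of occurrences of a variable of group $\alpha$ in a clause of group $\beta$ is then $O(s/\Gamma^2+\Gamma^3)$. So it is at most some $L=\Theta(s/\Gamma^2)$.

Give each packet the bits of an expander code of dimension at least $L$. By Gaussian elimination, choose $L$ coordinates on which codewords take all possible values. Use these coordinates to hold the values of the occurrences just counted.

Every group requires each of its packets to be a codeword. A left group also requires the occurrences of each of its variables to agree. A right group also requires its clauses to hold. Each group thus has $O(s/\Gamma)$ constraints of bounded arity, and each bit is in $O(1)$ constraints.

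Write each constraint as $O(1)$ clauses of three literals, allowing repeated literals and fresh bits. As in [21], replace each clause $l_1\vee l_2\vee l_3$ by

$$\bar l_1+u_1+u_2=1,\qquad l_2+u_2+u_3=1,\qquad \bar l_3+u_3+u_4=1,$$

where the $u_i$ are fresh bits. These equations are solvable exactly when the clause is true. Spread the fresh bits of each group evenly over its $\Gamma$ packets.

Part (1) is immediate. In part (2), the two assignments cannot give the same codeword in every packet, since that would satisfy $\varphi$. Two different codewords differ in $\Omega(L)$ bits. ∎

Color the bits with $O(1)$ colors so that the bits of each equation have different colors. Split every packet into *words* of at most $r$ bits of a single color. Each equation then meets three different words. After adding empty words, every packet has exactly $I$ words, where $I=\Theta(s/(\Gamma^2r))$ is a multiple of $\ell^{50}$. Denote the words by $(\alpha,\beta,i)$, with $i\in[I]$.

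### 5.3 Rows and their labels

For each integer $\delta$ with $|\delta|<\Gamma$ and each $i\in[I]$, take a copy of $\mathbb F_\ell^2$. We call it the *plane* $(\delta,i)$, and its points *sites*. The number of sites is

$$\nu=(2\Gamma-1)\ell^2I=\Theta(s/\log\ell),\qquad\text{and}\qquad \nu\le\ell^4I. \tag{3}$$

The word $(\alpha,\beta,i)$ is stored in the plane $(\beta-\alpha,i)$. Different words of one group are stored in different planes.

The matrix has a *left row* and a *right row* for every site $\sigma$. A *labeling* gives these rows values

$$x_\sigma\in\Lambda_\delta,\qquad x'_\sigma\in\Lambda_\delta+\delta,\qquad\text{where }\Lambda_\delta=\{\alpha\in[\Gamma]:\alpha+\delta\in[\Gamma]\}\cup\{2\Gamma\}.$$

These values are substituted for the row variables in (1). All labels lie in $[X]$. Call a row *active* if its label is at most $\Gamma$.

A labeling is *proper* if, for every word $(\alpha,\beta,i)$, its plane has exactly one left row labeled $\alpha$ and exactly one right row labeled $\beta$. The sites of these two rows are the left and right *positions* of the word.

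At a position $(\pi_1,\pi_2)$, the bits of the word are read as the lowest binary digits of $\pi_2-\alpha\pi_1\bmod\ell$. A proper labeling thus defines a left and a right assignment of all the bits. It is *valid* if the left assignment satisfies the left equations and the right assignment satisfies the right equations.

Define the *defect* of a labeling by

$$\operatorname{def}(x)=\sum_\sigma(x'_\sigma-x_\sigma-\delta_\sigma)^2,$$

where $\delta_\sigma$ is the first index of the plane of $\sigma$.

**Lemma 5.5 (Defect).** *If $\varphi$ is satisfiable, some valid labeling has defect zero. Otherwise, every valid labeling has defect $\Omega(\nu/\ell^4)$.*

**Proof.** Take an assignment satisfying all equations. Since $2^r\le\ell$, each word $(\alpha,\beta,i)$ has an affine line of slope $\alpha\bmod\ell$ on which it is read correctly.

Within a plane, at most $(\ell-1)/2$ words have any given slope. So any $k$ words have $t\ge2k/(\ell-1)$ different slopes, where $t\le\ell$. Their affine lines cover at least

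$$t\ell-\binom t2\ge\frac{t(\ell+1)}2\ge k$$

points. By Hall's theorem, the words can be given distinct correct positions. Label the position of $(\alpha,\beta,i)$ by $(x,x')=(\alpha,\beta)$, and label each unused site by $(2\Gamma,2\Gamma+\delta)$. This labeling is valid and has defect zero.

If $\varphi$ is unsatisfiable, Lemma 5.4 shows that $\Omega(s/(\Gamma^2r))=\Omega(I)$ words have different left and right positions. At the left position of such a word, $x=\alpha$ but $x'\ne\beta$. Different words have different left positions, so the defect is $\Omega(I)$. Now apply (3). ∎

### 5.4 Columns that test validity

A *test* is a triple $(S,\gamma,t)$ consisting of a set of rows, a label $\gamma\in[\Gamma]$, and a target $t$. Let $\#_\gamma(S)$ be the number of rows in $S$ labeled $\gamma$. A labeling *passes* the test if $\#_\gamma(S)=t$. It *weakly passes* if $\epsilon\,\#_\gamma(S)\le\epsilon t$.

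We describe the tests of a left group $\alpha$. Those of a right group $\beta$ are defined in the same way, with right rows and the label $\beta$.

- For each word of the group, include $(S,\alpha,1)$, where $S$ consists of the left rows of its plane.
- Each equation shares a word with $O(r)$ others. Divide the equations of the group into $O(r)$ classes, so that no two in a class share a word. Cut each class into as few batches of at most $k_r$ equations as possible, and apply Lemma 5.1 to each batch. A resulting subset of $t\ge1$ equations involves $3t$ literals, stored in $3t$ different planes. Let $S$ consist of the left rows of these planes at whose sites the corresponding literal would be read as true. Let $S'$ consist of their other left rows. Include $(S,\alpha,t)$ and $(S',\alpha,2t)$.

There are $O(s/k_r+\Gamma r)$ batches in all, so the number of tests is $O(\nu)$. Every test has $|S|\le3k_r\ell^2\le\ell^4$.

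**Lemma 5.6 (Tests).** *A valid labeling passes every test. Conversely, a labeling that has exactly $2\Gamma^2I$ active rows and weakly passes every test is valid.*

**Proof.** For a proper labeling, each pair of equation tests has $\#_\alpha(S)+\#_\alpha(S')=3t$. Moreover, $\#_\alpha(S)-t$ is the sum of the residuals $l_1+l_2+l_3-1$ of the equations in the subset. This proves the first statement.

For the converse, every active row is counted by exactly one of the $2\Gamma^2I$ word tests. Their inequalities all point the same way, so all are equalities and the labeling is proper. The same argument shows that both tests in each pair are passed. The residuals lie in $\{-1,0,1,2\}$, so they all vanish by Lemma 5.1. ∎

For a test $T=(S,\gamma,t)$, expand $P_S(z)$ as a Laurent series in $w=1+\epsilon\gamma z$. Let $U_T(x)$ be the coefficient of $w^{\epsilon t}$. We have

$$P_S=w^{\epsilon\,\#_\gamma(S)}\prod_{u\in S:\ x_u\ne\gamma}\Big(1-\frac{x_u}\gamma+\frac{x_u}\gamma w\Big)^{\epsilon}.$$

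Hence $U_T=0$ unless the test is weakly passed. If it is passed, then $U_T=\prod(1-x_u/\gamma)^\epsilon$, and each factor has absolute value between $1/X$ and $X$.

Give the matrix *two* columns for each test, both with allowed rows $S$, and put $U(x)=\prod_TU_T(x)^2$. For labelings with exactly $2\Gamma^2I$ active rows, Lemma 5.6 gives

$$U(x)=0\ \text{ if $x$ is not valid},\qquad |\ln U(x)|=O(\nu\ell^4\log\ell)\ \text{ if $x$ is valid}. \tag{4}$$

### 5.5 Columns that measure the defect

Group the planes with each value of $\delta$ into *blocks* of $\ell^{50}$ planes. Index the planes of a block by $\mathbb F_\ell^{50}$.

A *shift* $\tau$ assigns a vector in $\mathbb F_\ell^2$ to every plane. There are $(\ell^2)^{\nu/\ell^2}\le2^\nu$ shifts. Given $\tau$, identify each block with $\mathbb F_\ell^{52}$ by sending the point $\pi$ of its plane $\iota$ to $(\pi+\tau_\iota,\iota)$.

For each affine hyperplane $H$ of each block, add one column. Its set $S_H$ of allowed rows consists of both rows of every site in $H$. This adds at most $2\nu$ columns.

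The product (1) over all rows of a plane $(\delta,i)$ is the same for every proper labeling. Call it $Q_\delta(z)$. Define

$$W_H(x)=\sum_{j=-\ell^8}^{\ell^8}2^{-j^2}\,\frac{P_{S_H}(z_j)}{Q_\delta(z_j)^{\ell^{49}}},\qquad z_j=j\ell^{-21},$$

and put $W_\tau(x)=\prod_HW_H(x)$. All terms are positive, because $|z_j|X\le2\ell^{-11}<1/2$.

For a proper labeling, let $\bar x_\sigma$ be the mean left label in the plane of $\sigma$. Put

$$R=4\sum_\sigma(x_\sigma-\bar x_\sigma)^2,\qquad \kappa=\frac{\ell^9}{4\ln2}.$$

The number $R$ is the same for all proper labelings and is easily computed.

**Lemma 5.7 (Penalty).** *Let $x$ be proper. For every shift $\tau$,*

$$\ln W_\tau(x)\le\kappa\,(R-\operatorname{def}(x))+O(\nu\ell^4).$$

*For at least one shift $\tau$,*

$$\ln W_\tau(x)\ge\kappa\,(R-\operatorname{def}(x))-O(\nu\ell^4).$$

**Proof.** Let $f_k(\sigma)$ be $x_\sigma^k+(x'_\sigma)^k$ minus its mean over the plane of $\sigma$. Then $|f_k|\le2X^k$, and $f_k$ has sum zero on every plane. The subtracted mean is the same throughout a block. A hyperplane has $\ell^{51}$ sites and a plane has $\ell^2$, so

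$$\ln\frac{P_{S_H}(z_j)}{Q_\delta(z_j)^{\ell^{49}}}=\sum_{k\ge1}\frac{(-\epsilon)^{k-1}}k\,z_j^k\,f_k(H).$$

*Higher-order terms.* Uniformly in $j$, the terms with $k\ge2$ have total absolute value at most

$$B_H=\sum_{k\ge2}\frac{\ell^{-13k}}k\,|f_k(H)|.$$

Within one block, Lemma 5.2 and the Cauchy–Schwarz inequality give

$$\sum_H|f_k(H)|\le\big(2D\cdot\ell^{51}\cdot4X^{2k}D\big)^{1/2}\le2X^k\ell^{26}D.$$

Since $\sum_{k\ge2}y^k/k\le y^2$ for $0\le y\le1/2$, the sum of $B_H$ over one block is at most $2X^2D$. Over all blocks, therefore,

$$\sum_HB_H\le8\ell^4\nu. \tag{5}$$

*The linear term.* Put $\theta_H=f_1(H)/(2\ell^{21}\ln2)$. Completing the square gives

$$2^{-j^2}e^{z_jf_1(H)}=2^{\theta_H^2}\,2^{-(j-\theta_H)^2}.$$

As all summands of $W_H$ are positive, it follows that

$$\big|\ln W_H-\theta_H^2\ln2-\ln\Sigma_H\big|\le B_H,\qquad\text{where }\Sigma_H=\sum_{|j|\le\ell^8}2^{-(j-\theta_H)^2}. \tag{6}$$

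By Lemma 5.2, $\sum_H\theta_H^2\ln2=\kappa\sum_\sigma f_1(\sigma)^2$.

In each plane, the multiset of right labels is the multiset of left labels translated by $\delta$. Hence the centered vectors $(x_\sigma-\bar x_\sigma)$ and $(x'_\sigma-\delta_\sigma-\bar x_\sigma)$ both have squared norm $R/4$. Their sum is $f_1$, and their difference has squared norm $\operatorname{def}(x)$. The parallelogram law yields

$$\sum_H\theta_H^2\ln2=\kappa\,(R-\operatorname{def}(x)). \tag{7}$$

We always have $\Sigma_H\le2\sum_{j\ge0}2^{-j^2}<4$. So (5)–(7) prove the upper bound.

*Choice of shift.* If $|f_1(H)|\le\ell^{29}$, then $|\theta_H|\le\ell^8$ and $\Sigma_H\ge1/2$. For the lower bound, it suffices to find a shift for which this holds for all $H$.

Shift the planes of one block independently and uniformly, and fix a hyperplane $H$ of $\mathbb F_\ell^{52}$. It meets each plane in the empty set, in the whole plane, or in a uniformly translated affine line. Thus $f_1(H)$ is a sum of $\ell^{50}$ independent terms. Each term has mean zero and absolute value at most $2X\ell=4\ell^3$. By Hoeffding's inequality [11],

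$$\Pr\big(|f_1(H)|>\ell^{29}\big)\le2\exp\Big(-\frac{\ell^{58}}{2\ell^{50}\cdot16\ell^6}\Big)=2e^{-\ell^2/32}.$$

The block has at most $2\ell^{52}$ hyperplanes. So for large $\ell$, some choice works for all of them. Make such a choice separately in each block. ∎

### 5.6 Completing the reduction

**Proof of Theorem 2.3.** For each shift, define

$$Z_\tau=\sum_xU(x)\,W_\tau(x),$$

where the sum is over labelings with exactly $2\Gamma^2I$ active rows. There are at most $X^{2\nu}$ terms, and all are non-negative. By (4) and Lemmas 5.5 and 5.7,

$$
\begin{aligned}
\max_\tau\ln Z_\tau&\ge\kappa R-O(\nu\ell^4\log\ell)&&\text{if $\varphi$ is satisfiable,}\\
\max_\tau\ln Z_\tau&\le\kappa R-\Omega(\nu\ell^5)+O(\nu\ell^4\log\ell)&&\text{otherwise.}
\end{aligned}
$$

Here $\ln0=-\infty$. For $\ell\ge\ell_0$, the threshold $\kappa R-\nu\ell^{9/2}$ separates the two cases, even if both sides are computed only to within $1$. There are at most $2^\nu$ shifts, so it remains to compute one $Z_\tau$ in $2^{O(\nu)}$ time.

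Our pattern has $\mu=\Theta(\nu)$ lines. A column has at most $2\ell^{51}$ allowed cells. A row meets $O(\Gamma r\ell)$ test columns and at most $2\ell^{51}$ hyperplane columns. So every line has at most $D$ allowed cells.

Put $K=\ell^{55}\ge XD$. Let $Q=1$ if $\epsilon=1$, and let $Q=\prod_{\gamma=1}^X(1-\gamma z)^D$ if $\epsilon=-1$. For every column and every labeling, $P_S$ belongs to the space

$$V=\{F/Q:\ F\in\mathbb Q[z],\ \deg F\le K\}.$$

An element of $V$ is determined by its Taylor coefficients of degrees $0,\dots,K$. The factor $U_T$ or $W_H$ of a column $v$ is a rational linear functional on $V$, applied to $P_S$. By (1), this factor can therefore be written as

$$\sum_{k=0}^K\psi_v(k)\,g_k(x_u:u\in S).$$

The rational numbers $\psi_v(k)$ do not depend on the labeling, and linear algebra finds them in $\ell^{O(1)}$ time. Set $\psi_v(k)=0$ for $k>K$.

For a row $v$, introduce an indeterminate $\xi$ and put

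$$\psi_v(k)=\sum_x\xi^{\mathbf 1[x\le\Gamma]}\,x^k,$$

summed over the possible labels $x$ of that row. Now expand each $g_k$ into monomials, which correspond to the fillings of a column, and sum over the labels. This gives

$$Z_\tau=[\xi^{2\Gamma^2I}]\ \sum_A\ \prod_v\psi_v(\operatorname{sum}_v(A)). \tag{8}$$

Here $v$ ranges over all lines, and $A$ ranges over the binary or $\mathbb N$-valued matrices on the pattern. Only matrices with column sums at most $K$ contribute. All their line sums are at most $d:=KD=\ell^{107}$.

The function $\psi_v$ depends only on the set of possible labels for a row, on $(\gamma,t)$ for a test column, and on $\delta$ for a hyperplane column. These data define fewer than $d$ types. The summand in (8) depends only on the profile of $A$. By (3) and the assumption $s\ge\ell^{430}$, we have $\mu\ge d^4=\ell^{428}$.

Lemma 5.3 therefore evaluates (8) in $2^{O(\mu)}$ time, using $\ell^{428}$-bounded queries with at most $2\mu=O(s/\log\ell)$ lines. For a sufficiently large constant $C$, adding empty lines with margin zero brings each query to the stated size. ∎

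## 6 Computation time

**Proof of Theorem 2.1.** Let $\eta$ be the constant in ETH, and put $c=\eta/(2000C)$.

For (1), given a formula with $s$ large, choose a prime $\ell$ between $s^{1/500}/2$ and $s^{1/500}$. Then $\ell^{430}\le s^{0.86}\le n^{9/10}$, so the queries of Theorem 2.3 are $n^{9/10}$-bounded. Also $n\le s\le\ell^{1000}$.

For (2), choose a prime $\ell$ between $b^{1/430}/2$ and $b^{1/430}$. The queries are then $b$-bounded, and $b\le\ell^{1000}$. Formulas with fewer than $\ell^{430}$ clauses have constant size and can be ignored.

In either case, the supposed algorithm would answer each query in time

$$O(\ell^{1000cn})\le O(2^{1000cCs})=O(2^{\eta s/2}).$$

When $s$ (in the first case) or $b_0$ (in the second) is large enough, we have $\ell\ge\ell_0$ and $C/\log\ell\le\eta/2$. Theorem 2.3 would then decide satisfiability in $O(2^{\eta s})$ time, contradicting ETH. ∎

**Proof of Proposition 2.2.** For (1), visit the cells row by row. Remember the remaining column sums and the remaining sum of the current row. There are at most $(b+1)^{n+1}$ states per cell, each with at most $b+1$ transitions. The counts have polynomial bit length.

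For (2), separate the lowest binary digit of every entry, as in [9]. This gives

$$M_G(\mathbf p,\mathbf q)=\sum_{\mathbf p',\mathbf q'\in\{0,\dots,b\}^n}N_G(\mathbf p',\mathbf q')\ M_G\Big(\frac{\mathbf p-\mathbf p'}2,\frac{\mathbf q-\mathbf q'}2\Big).$$

Terms with negative or fractional margins are zero, and $M_G(\mathbf 0,\mathbf 0)=1$. After $j$ steps, a margin that began at $a$ lies in $[a/2^j-b,\ a/2^j]$. So each level has at most $(b+1)^{2n}$ states, each with at most $(b+1)^{2n}$ terms. The number of levels is logarithmic in the largest margin, and part (1) supplies the values of $N_G$.

For (3), the recursion of [19] has one state for each row index and each multiset of remaining column sums. There are at most $\binom{2n}n$ multisets of $n$ numbers from $\{0,\dots,n\}$, and each state has at most $2^n$ children. ∎
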